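# A Short Proof of the Convergence of Gaussian Belief Propagation with Nodes of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamper, Steel and du Preez showed that Gaussian belief propagation with vector-valued nodes (GaBP-m) converges when the precision matrix is preconditioned walk-summable, and they bounded the errors of its means and covariance matrices. We give a short proof of their theorem that works directly on the message updates, without computation trees, sums over walks or block inversion. Each message is read as a conditional mean, and a maximum principle at a single node is applied by induction on the iteration number. The resulting inequality contains both error bounds as special cases. The constants are no larger than the published ones, and the bounds hold at every iteration.

**Keywords:** belief propagation, Gaussian distributions, walk-summability, preconditioning, maximum principle

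## 1. Introduction

Suppose that a Gaussian random vector $X:k\times1$, with precision matrix $S$ and potential vector $b$, is partitioned into clusters $X_i:d_i\times1$, $i=1,\dots,p$. The marginal of cluster $i$ has mean $\mu_i$ and covariance matrix $\Sigma_{ii}$, which are blocks of $\mu=S^{-1}b$ and $\Sigma=S^{-1}$. Gaussian belief propagation estimates these quantities by passing messages between clusters. Following Kamper et al. (2019), we write GaBP when all $d_i=1$, and GaBP-m in general.

On a graph with loops the algorithm may diverge. The standard sufficient condition for GaBP is the following, where $|\cdot|$ is taken entrywise.

**Definition 1 (Walk-summability)** *Let $D$ be the positive diagonal matrix for which $DSD$ has unit diagonal. Then $S$ is walk-summable if $|I-DSD|$ has spectral radius below one.*

Weiss and Freeman (2001) proved convergence under diagonal dominance by unwrapping the graph into a computation tree. Malioutov et al. (2006) extended this to walk-summable matrices by summing over walks in that tree, and Zhang and Fu (2019) used the same tools to obtain a rate for the means. Moallemi and Van Roy (2009, 2010) treated the related min-sum algorithm for quadratic and convex objectives.

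For vector-valued nodes, Du et al. (2018) analyzed linear Gaussian models, and Fanaskov (2019) gave a convergence condition in terms of norms of blocks. Kamper et al. (2019) introduced preconditioned walk-summability. Watanabe (2026) compares it with a cone condition that arises in the study of fixed points of the covariance equations.

Our subject is the main result of Kamper et al. (2019), namely their Theorem 2 and Corollary 2. It says that, under preconditioned walk-summability:

1. The posterior means converge geometrically to the exact means.
2. The posterior covariance matrices converge.
3. The covariance error at a cluster is exponentially small in the length of the shortest non-backtracking walk that returns to it.

The contribution of this paper is a simpler proof of all three statements. Its main step, Lemma 3, compares the output of GaBP-m with an arbitrary vector $u$. Taking $u=\mu$ gives the first statement, and taking $u$ to be a combination of columns of $\Sigma$ gives the third. The second follows from monotonicity.

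Several ingredients are borrowed. Weighted maximum norms are classical in the study of Jacobi-type iterations (Bertsekas and Tsitsiklis, 1989), and Moallemi and Van Roy (2010) used such weights for message passing. The Perron scaling and the change in variables appear in Kamper et al. (2019). The monotonicity argument is that of Moallemi and Van Roy (2009) and, for matrices, Du et al. (2018).

The closest earlier argument is due to Zhang et al. (2020). For scalar nodes, their Lemma 1 is the bound on the gains in our Lemma 2, and their Corollary 1 is our bound (11) on the means, which they derive through the computation tree. What we have not found in earlier work is the induction hypothesis (10), which removes the tree and handles means and covariances together for nodes of any size.

## 2. Preliminaries

A prime denotes transposition, and $\preceq$ is the positive semidefinite order.

### 2.1. The GaBP-m Algorithm

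The neighborhood of cluster $i$ is $\mathcal N_i=\{j\ne i:S_{ij}\neq0\}$. For $j\in\mathcal N_i$, the message from $i$ to $j$ consists of a matrix $Q_{ij}^{(n)}:d_j\times d_j$ and a vector $v_{ij}^{(n)}:d_j\times1$. Both are zero at $n=0$, and they are updated by

$$P_{ij}^{(n)}=S_{ii}+\sum_{l\in\mathcal N_i\setminus j}Q_{li}^{(n)},\qquad z_{ij}^{(n)}=b_i+\sum_{l\in\mathcal N_i\setminus j}v_{li}^{(n)},\tag{1}$$

$$Q_{ij}^{(n+1)}=-S_{ji}[P_{ij}^{(n)}]^{-1}S_{ij},\qquad v_{ij}^{(n+1)}=-S_{ji}[P_{ij}^{(n)}]^{-1}z_{ij}^{(n)}.\tag{2}$$

Summing over all of $\mathcal N_i$ in (1) defines $P_i^{(n)}$ and $z_i^{(n)}$. The posterior covariance matrix of cluster $i$ is $[P_i^{(n)}]^{-1}$, which does not depend on $b$. The posterior mean is $\mu_i^{(n)}=[P_i^{(n)}]^{-1}z_i^{(n)}$.

A *non-backtracking walk* of length $m\ge1$ is a sequence of clusters $i_0,\dots,i_m$ in which consecutive terms are neighbors and $i_{s+1}\ne i_{s-1}$. Let $L_i$ be the least length of such a walk from $i$ to $i$. Throughout, the minimum of an empty set is $\infty$.

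### 2.2. Preconditioned Walk-summability

**Definition 2 (Kamper et al., 2019)** *The matrix $S$ is preconditioned walk-summable if $\Lambda_0S\Lambda_0$ is walk-summable for some block-diagonal $\Lambda_0$ with positive definite blocks of sizes $d_1,\dots,d_p$.*

Let $D$ scale $\Lambda_0S\Lambda_0$ to unit diagonal, and put $\Lambda=\Lambda_0D$. The preconditioned inputs are $\tilde S=\Lambda'S\Lambda$ and $\tilde b=\Lambda'b$. By assumption, $|I-\tilde S|$ has spectral radius $\rho<1$.

### 2.3. A Norm from the Perron-Frobenius Theorem

**Theorem 1 (Perron-Frobenius; see Horn and Johnson, 2013)** *The spectral radius of an irreducible non-negative matrix is an eigenvalue, with an eigenvector whose entries are all positive.*

Let $w$ be this eigenvector for $|I-\tilde S|$. If that symmetric matrix is reducible, we concatenate the eigenvectors of its connected components, giving weight one to isolated variables. In either case $|I-\tilde S|w\le\rho w$.

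From here to the end of Section 4.1 we work with the preconditioned inputs and omit the tildes. We use only that $S$ is symmetric and

$$|I-S|\,w\le\rho w,\qquad w>0,\qquad 0\le\rho<1.\tag{3}$$

Set $\|x\|=\max_q|x_q|/w_q$. A vector attached to a cluster is measured with the weights of that cluster, and matrices carry the induced norms. By (3), $\|I-S\|\le\rho$. Reading off block row $i$, we have for any vectors $e_l:d_l\times1$,

$$\Big\|e_i-S_{ii}e_i-\sum_{l\in\mathcal N_i}S_{il}e_l\Big\|\le\rho\max_{l\in\mathcal N_i\cup\{i\}}\|e_l\|.\tag{4}$$

## 3. GaBP-m as a Recursion on Conditional Means

In this section we state a maximum principle and apply it twice: first to show that the algorithm is well defined, and then to bound its error.

### 3.1. A Maximum Principle at One Node

**Lemma 1** *Let $a\ge0$, and suppose that*

$$S_{ii}e_i+\sum_{l\in\mathcal N_i}S_{il}e_l=f,\tag{5}$$

*where $\|f\|\le(1-\rho)a$ and $\|e_l\|\le\max\{\|e_i\|,a\}$ for all $l\in\mathcal N_i$. Then $\|e_i\|\le\|f\|+\rho a\le a$.*

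**Proof** By (4), $\|e_i\|\le\|f\|+\rho\max\{\|e_i\|,a\}$. If $\|e_i\|>a$, the right side would be smaller than $\|e_i\|$. Hence the maximum equals $a$. ∎

### 3.2. Existence of the Messages

**Lemma 2** *All iterations of GaBP-m are defined. Each matrix $P=P_{ij}^{(n)}$ or $P=P_i^{(n)}$ is symmetric and satisfies $\|I-P\|\le\rho$ and $P\succeq(1-\rho)I$.*

**Proof** We show by induction that $Q_{ij}^{(n)}$ is symmetric and equals $S_{ji}A_{ij}^{(n)}$ for a *gain* matrix with $\|A_{ij}^{(n)}\|\le\rho$. At $n=0$ take $A_{ij}^{(0)}=0$.

Given this at iteration $n$, the matrix $P$ is symmetric, and $Px=S_{ii}x+\sum_lS_{il}A_{li}^{(n)}x$ with $l$ ranging over a subset of $\mathcal N_i$. Thus (4) gives $\|I-P\|\le\rho$. Every eigenvalue of $P$ is therefore within $\rho$ of one, so $P\succeq(1-\rho)I$.

We may now put $A_{ij}^{(n+1)}=-[P_{ij}^{(n)}]^{-1}S_{ij}$. By (2), $Q_{ij}^{(n+1)}$ is symmetric and equals $S_{ji}A_{ij}^{(n+1)}$. For any $y$, the vector $x=A_{ij}^{(n+1)}y$ solves

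$$S_{ii}x+S_{ij}y+\sum_{l\in\mathcal N_i\setminus j}S_{il}A_{li}^{(n)}x=0.\tag{6}$$

Lemma 1 with $a=\|y\|$ gives $\|x\|\le\rho\|y\|$. ∎

### 3.3. Comparison with an Arbitrary Vector

Define

$$g_{ij}^{(0)}(y)=0,\qquad g_{ij}^{(n+1)}(y)=[P_{ij}^{(n)}]^{-1}\big(z_{ij}^{(n)}-S_{ij}y\big).$$

This is the current estimate of the conditional mean of $X_i$ given $X_j=y$. By (2), $S_{il}\,g_{li}^{(n)}(x)=Q_{li}^{(n)}x-v_{li}^{(n)}$ for all $n\ge0$. Substituting this into (1) gives

$$S_{ii}x+S_{ij}y+\sum_{l\in\mathcal N_i\setminus j}S_{il}\,g_{li}^{(n)}(x)=b_i\qquad\text{for }x=g_{ij}^{(n+1)}(y),\tag{7}$$

$$S_{ii}x+\sum_{l\in\mathcal N_i}S_{il}\,g_{li}^{(n)}(x)=b_i+P_i^{(n)}\big(x-\mu_i^{(n)}\big)\qquad\text{for all }x.\tag{8}$$

Equation (7) is block row $i$ of the system $S\mu=b$, with each neighbor other than $j$ replaced by its estimated conditional mean.

**Lemma 3** *Let $u:k\times1$ be arbitrary, let $r=b-Su$, and let $M=\max\{\|u\|,\ \|r\|/(1-\rho)\}$. Call a cluster $s$ a source if $r_s\ne0$. For a cluster $i$, let $L$ be the least length of a non-backtracking walk from $i$ to a source, so that $1\le L\le\infty$. Then, for all $n\ge0$,*

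$$\big\|\mu_i^{(n)}-[P_i^{(n)}]^{-1}r_i-u_i\big\|\le M\rho^{\min(n+1,\,L)}.$$

**Proof** By the definition of $r$, every cluster $i$ satisfies

$$S_{ii}u_i+\sum_{l\in\mathcal N_i}S_{il}u_l=b_i-r_i.\tag{9}$$

Let $\delta_{ij}+1$ be the least length of a non-backtracking walk that begins $j,i$ and ends at a source. Then $\delta_{ij}=0$ if $r_i\neq0$. Also $\delta_{ij}\le\delta_{li}+1$ for $l\in\mathcal N_i\setminus j$, since a walk beginning $i,l$ can be prefixed by $j$. We claim that, for all neighbors $i,j$ and all $y$,

$$\big\|g_{ij}^{(n)}(y)-u_i\big\|\le\max\big\{\|y-u_j\|,\ M\rho^{\min(n,\,\delta_{ij})}\big\}.\tag{10}$$

For $n=0$ this holds because $\|u_i\|\le M$. Assume it for $n$, and put $x=g_{ij}^{(n+1)}(y)$ and $m=\min(n+1,\delta_{ij})$. Subtracting (9) from (7) gives (5) with

$$f=r_i,\qquad e_i=x-u_i,\qquad e_j=y-u_j,\qquad e_l=g_{li}^{(n)}(x)-u_l\quad(l\in\mathcal N_i\setminus j).$$

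For these $l$, the induction hypothesis reads $\|e_l\|\le\max\{\|e_i\|,M\rho^{\min(n,\delta_{li})}\}$. There are two cases:

1. If $m=0$, Lemma 1 with $a=\max\{\|e_j\|,M\}$ gives $\|e_i\|\le a$.
2. If $m\ge1$, then $f=0$ and $\min(n,\delta_{li})\ge m-1$. Lemma 1 with $a=\max\{\|e_j\|,M\rho^{m-1}\}$ gives $\|e_i\|\le\rho a$.

In both cases $\|e_i\|\le\max\{\|e_j\|,M\rho^m\}$, which proves (10).

Finally, put $x=\mu_i^{(n)}-[P_i^{(n)}]^{-1}r_i$. Subtracting (9) from (8) gives (5) with $f=0$, $e_i=x-u_i$ and $e_l=g_{li}^{(n)}(x)-u_l$ for all $l\in\mathcal N_i$. Since $\delta_{li}\ge L-1$, inequality (10) allows us to apply Lemma 1 with $a=M\rho^{\min(n,L-1)}$. Hence $\|x-u_i\|\le\rho a$. ∎

## 4. Convergence of GaBP-m

We prove the theorem for the preconditioned inputs, transfer it to the original inputs, and then check it against the published statement. As in Kamper et al. (2019), let

$$\kappa_1=\frac{\max_qw_q}{\min_qw_q},\qquad\kappa_2=\frac{\kappa_1}{1-\rho}.$$

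### 4.1. Preconditioned Inputs

**Theorem 2** *Let $S$ be symmetric and satisfy (3). Then GaBP-m is well defined, and the following hold for every cluster $i$:*

1. *$\|\mu_i^{(n)}-\mu_i\|_\infty\le\kappa_1\|\mu\|_\infty\,\rho^{n+1}$ for all $n\ge0$.*
2. *$[P_i^{(n)}]^{-1}$ converges to a positive definite matrix.*
3. *$\|[P_i^{(n)}]^{-1}-\Sigma_{ii}\|_\infty\le\kappa_2\,\rho^{\min(n+1,\,L_i)}$ for all $n\ge0$.*

**Proof** The algorithm is well defined by Lemma 2. Since $\|x\|\min_qw_q\le\|x\|_\infty\le\|x\|\max_qw_q$, it suffices to prove parts 1 and 3 in the weighted norm, without the factor $\kappa_1$.

1. Apply Lemma 3 with $u=\mu$. Then $r=0$ and $L=\infty$, so

$$\|\mu_i^{(n)}-\mu_i\|\le\rho^{n+1}\|\mu\|.\tag{11}$$

2. We have $Q_{ij}^{(1)}\preceq0=Q_{ij}^{(0)}$. If $Q^{(n+1)}\preceq Q^{(n)}$ on all edges, then $0\prec P_{ij}^{(n+1)}\preceq P_{ij}^{(n)}$. Inversion reverses this order, so (2) gives $Q_{ij}^{(n+2)}\preceq Q_{ij}^{(n+1)}$. Thus $P_i^{(n)}$ is non-increasing, and by Lemma 2 it is bounded below by $(1-\rho)I$. It converges to a positive definite matrix, and so does its inverse.

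3. Take a non-zero $c:d_i\times1$, and let $\hat c:k\times1$ equal $c$ on cluster $i$ and zero elsewhere. Since $P_i^{(n)}$ does not depend on $b$, we may apply Lemma 3 with $b=0$ and $u=\Sigma\hat c$. Then $\mu_i^{(n)}=0$, $r=-\hat c$, $u_i=\Sigma_{ii}c$ and $L=L_i$. From $u=\hat c+(I-S)u$ we get $\|u\|\le\|c\|/(1-\rho)$. Therefore

$$\big\|[P_i^{(n)}]^{-1}c-\Sigma_{ii}c\big\|\le\frac{\rho^{\min(n+1,\,L_i)}}{1-\rho}\,\|c\|.\qquad∎$$

### 4.2. Original Inputs

We now restore the tildes. The quantities $\rho$, $\kappa_1$ and $\kappa_2$ still refer to $\tilde S$.

**Corollary 1** *Let $S$ be preconditioned walk-summable, with $\Lambda$ as in Section 2.2. Then GaBP-m on $\{S,b\}$ is well defined, and the following hold for every cluster $i$:*

1. *$\|\mu_i^{(n)}-\mu_i\|_\infty\le\kappa_1\|\Lambda_{ii}\|_\infty\|\tilde\mu\|_\infty\,\rho^{n+1}$ for all $n\ge0$.*
2. *$[P_i^{(n)}]^{-1}$ converges to a positive definite matrix.*
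3. *$\|[P_i^{(n)}]^{-1}-\Sigma_{ii}\|_\infty\le\kappa_2\|\Lambda_{ii}\|_\infty\|\Lambda_{ii}'\|_\infty\,\rho^{\min(n+1,\,L_i)}$ for all $n\ge0$.*

**Proof** Since $\tilde S_{ij}=\Lambda_{ii}'S_{ij}\Lambda_{jj}$, both sets of inputs have the same graph. We claim that

$$\tilde Q_{ij}^{(n)}=\Lambda_{jj}'Q_{ij}^{(n)}\Lambda_{jj},\qquad\tilde v_{ij}^{(n)}=\Lambda_{jj}'v_{ij}^{(n)}.$$

This is trivial at $n=0$. If it holds at $n$, then (1) gives $\tilde P_{ij}^{(n)}=\Lambda_{ii}'P_{ij}^{(n)}\Lambda_{ii}$ and $\tilde z_{ij}^{(n)}=\Lambda_{ii}'z_{ij}^{(n)}$. In particular, $P_{ij}^{(n)}$ is positive definite. The factors $\Lambda_{ii}$ cancel in (2), which gives the claim at $n+1$.

The same relations hold for $P_i^{(n)}$ and $z_i^{(n)}$. Together with $\mu=\Lambda\tilde\mu$ and $\Sigma=\Lambda\tilde\Sigma\Lambda'$, they yield

$$\mu_i^{(n)}-\mu_i=\Lambda_{ii}\big(\tilde\mu_i^{(n)}-\tilde\mu_i\big),\qquad[P_i^{(n)}]^{-1}-\Sigma_{ii}=\Lambda_{ii}\big([\tilde P_i^{(n)}]^{-1}-\tilde\Sigma_{ii}\big)\Lambda_{ii}'.$$

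Now apply Theorem 2. ∎

### 4.3. Recovery of the Published Statement

Theorem 2 of Kamper et al. (2019) asserts that

$$\|\tilde\mu_i^{(n-1)}-\tilde\mu_i\|_\infty\le\kappa_1\kappa_2\|\tilde S\|_\infty\|\tilde\mu\|_\infty\,\rho^{n-1},\qquad[\tilde P_i^{(n-1)}]^{-1}\sim\tilde\Sigma_{ii}-\tilde Z_n^{(i)},$$

where $\tilde Z_n^{(i)}$ is a Cauchy sequence with $\|\tilde Z_n^{(i)}\|_\infty\le\kappa_1\kappa_2\rho^{t-1}$ for $n>t-1$. Here $t$ is the first layer below the root of the computation tree in which cluster $i$ reappears. Layer $m+1$ of that tree lists the non-backtracking walks of length $m$ from $i$, so $t=L_i+1$.

Each of $\kappa_1$, $\kappa_2$ and $\|\tilde S\|_\infty$ is at least one. Part 1 of our Theorem 2 therefore implies their bound on the means. Parts 2 and 3 give the remaining assertions with $\tilde Z_n^{(i)}=\tilde\Sigma_{ii}-[\tilde P_i^{(n-1)}]^{-1}$, for which the asymptotic relation is an equality.

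Their proof uses a different choice of $\tilde Z_n^{(i)}$, and that choice is covered as well. It is the matrix sending $c$ to $\tilde\mu_i^{(n-1)}-[\tilde P_i^{(n-1)}]^{-1}c$ when the potential vector is $\hat c$. This converges by parts 1 and 2, and Lemma 3 with $u=0$ bounds its infinity norm by $\kappa_2\rho^{\min(n,L_i)}$.

Our Corollary 1 implies their Corollary 2 in the same way. They normalize so that $D=I$, in which case $\Lambda$ is symmetric and $\|\Lambda_{ii}\|_\infty\|\Lambda_{ii}'\|_\infty$ is their factor $\|\Lambda_{ii}\|_\infty^2$. When $L_i=\infty$, part 3 shows that the limiting covariance matrix is exact.

## 5. Comparison with Earlier Proofs

The table shows what replaces each step of the original argument.

| Step | Kamper et al. (2019) | This paper |
|---|---|---|
| Describing the iterates | Computation tree, extractor matrices and pruning (Sections 2.6 and 3.1–3.3) | The updates, rewritten as (7) and (8) |
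| Uniform bounds | Norms and Neumann series of tree matrices (Lemmas 4–6) | Lemmas 1 and 2 |
| Errors of means and covariances | Layer structure of powers of the tree matrix (Lemma 2, Appendix B) | Two choices of $u$ in Lemma 3 |
| Convergence of covariances | Cauchy estimate by block inversion (Lemma 7) | Monotonicity |
| Change in variables | Rescaling of the tree (Lemma 3) | Substitution into (1) and (2) |

The walk-sum argument of Zhang and Fu (2019) is also short, but it concerns the means for scalar nodes. It takes as given both the tree representation of the iterates and the correspondence between walks in the graph and walks in the tree. Zhang et al. (2020) likewise treat the scalar means, using the tree and two auxiliary families of edge weights. The proof above needs none of these constructions, and its estimates involve one block row of $S$ at a time. Beyond elementary linear algebra, it quotes only the Perron-Frobenius theorem.

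## 6. Conclusion

We have proved the convergence theorem for GaBP-m, with all of its error bounds, from a maximum principle at one node. The induction closes because (10) controls each conditional mean at every value of its argument. The proof also removes the factor $\kappa_2\|\tilde S\|_\infty$ from the published bound on the means, gains one power of $\rho$ there, and removes the factor $\kappa_1$ from the bound on the covariances. Like the original, it treats synchronous updates started from zero messages.

## Appendix A. A Rate for the Posterior Covariance Matrices

This appendix is not needed for the results above. The proof of Lemma 7 in Kamper et al. (2019) also yields a rate $O(\rho^n)$ for the covariance matrices, which their theorem does not state. Lemma 1 gives the rate $O(\rho^{2n})$.

**Lemma 4** *Under the assumptions of Theorem 2, for all $n,h\ge0$,*

$$\big\|[P_i^{(n)}]^{-1}-[P_i^{(n+h)}]^{-1}\big\|\le\frac{\rho^{2n+2}}{1-\rho}.$$

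**Proof** We first show by induction on $n$ that the gains of Lemma 2 satisfy

$$\big\|A_{ij}^{(n)}y-A_{ij}^{(n+h)}\bar y\big\|\le\max\big\{\|y-\bar y\|,\ \rho^{2n+1}\|\bar y\|\big\}\quad\text{for all }y,\bar y.\tag{12}$$

At $n=0$ this follows from $A_{ij}^{(0)}=0$ and $\|A_{ij}^{(h)}\|\le\rho$. For the induction step, put $x=A_{ij}^{(n+1)}y$ and $\bar x=A_{ij}^{(n+h+1)}\bar y$, so that $\|\bar x\|\le\rho\|\bar y\|$. Subtract the two instances of (6), and apply Lemma 1 with $f=0$ and $a=\max\{\|y-\bar y\|,\rho^{2n+2}\|\bar y\|\}$. This gives $\|x-\bar x\|\le\rho a$, which proves (12).

Now put $x=[P_i^{(n)}]^{-1}c$ and $\bar x=[P_i^{(n+h)}]^{-1}c$. The identity $P_i^{(n)}x-P_i^{(n+h)}\bar x=0$ is (5) with $f=0$, $e_i=x-\bar x$ and $e_l=A_{li}^{(n)}x-A_{li}^{(n+h)}\bar x$. By (12) and Lemma 1, $\|x-\bar x\|\le\rho^{2n+2}\|\bar x\|$. Finally, $\|\bar x\|\le\|c\|/(1-\rho)$ by Lemma 2. ∎

## References

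Dimitri P. Bertsekas and John N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

Jian Du, Shaodan Ma, Yik-Chung Wu, Soummya Kar, and José M. F. Moura. Convergence analysis of distributed inference with vector-valued Gaussian belief propagation. *Journal of Machine Learning Research*, 18, 2018. arXiv:1611.02010.

Vladimir Fanaskov. Gaussian belief propagation solvers for nonsymmetric systems of linear equations. arXiv:1904.04093, 2019.

Roger A. Horn and Charles R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

Francois Kamper, Sarel J. Steel, and Johan A. du Preez. On the convergence of Gaussian belief propagation with nodes of arbitrary size. *Journal of Machine Learning Research*, 20(165):1–37, 2019.

Dmitry M. Malioutov, Jason K. Johnson, and Alan S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7:2031–2064, 2006.

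Ciamac C. Moallemi and Benjamin Van Roy. Convergence of min-sum message passing for quadratic optimization. *IEEE Transactions on Information Theory*, 55(5):2413–2423, 2009.

Ciamac C. Moallemi and Benjamin Van Roy. Convergence of min-sum message passing for convex optimization. *IEEE Transactions on Information Theory*, 56(4):2041–2050, 2010.

Yusuke Watanabe. Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381, 2026.

Yair Weiss and William T. Freeman. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. *Neural Computation*, 13(10):2173–2200, 2001.

Zhaorong Zhang and Minyue Fu. On convergence rate of the Gaussian belief propagation algorithm for Markov networks. arXiv:1903.02658, 2019.

Zhaorong Zhang, Qianqian Cai, and Minyue Fu. Convergence rate of a message-passing algorithm for solving linear systems. arXiv:2004.06327, 2020.
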